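# Independent Distractors, Not Independent Jurors: A Proper Loss for Label-Free Aggregation of Dependent Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Agreement within a jury may be shared knowledge or shared error. Label-free aggregation therefore usually restricts how the experts depend on one another, although language models often fail together. We move the restriction from the experts to the questions. Each question has $K\ge3$ candidates and exactly one is right. The wrong ones are independent draws from a common law, and each candidate is scored separately. The experts' scores on a candidate may have any joint distribution.

Suppose first that this independence holds given an observed context. We prove that a known loss, the negative log-probability of accepting exactly one candidate, is then strictly proper. It reads no label, yet its only minimiser is the posterior probability that a candidate is right. For fixed $K$ and well-specified finite classes we determine the minimax regret. It has the supervised order if the ensemble can beat chance by a fixed margin in every context, and is the cube root of the supervised rate in the worst case.

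If independence holds only given hidden properties of the question, the Bayes rule need not be identifiable. The same loss, measured in bits, still bounds the error of every scorer. With at most $T$ hidden question types, identification is guaranteed exactly when $K\ge4T-1$.

## 1 Introduction

An ensemble is useful only if we know how to read its disagreements. Rozza et al. (2026) ask whether this can be learned without an answer key. They fit a one-coin Dawid–Skene model to nine language models and obtain weights that perform comparably to weights fitted from labels. They also prove identifiability for $K\ge3$ options and three conditionally independent experts whose accuracy differs from chance.

Their experiments show the limits of that guarantee. The models agree on wrong answers well beyond the rate that independence predicts. The fitted posterior has mean confidence $0.991$ at accuracy $0.769$. They leave open whether supervision wins once reliability may depend on the query.

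Simply dropping independence does not work. With unrestricted dependence, reports on separate items form a mixture whose components cannot be identified (Chen et al., 2026). But the candidates of a multiple-choice question are not separate items, because exactly one of them is right.

Consider a verifier that sees one candidate at a time. If two or more distractors are drawn independently from the same law, it accepts exactly one *distractor* with probability at most one half. So if it almost always accepts exactly one *candidate*, that candidate is almost always right. The argument does not depend on how the verifier was built, and the verifier could combine any number of models that copy one another's mistakes.

We show that this observation extends to an exact statement about noisy verifiers. All our guarantees assume $K\ge3$, one right answer, and independent, identically distributed distractors that are scored separately. We make four contributions.

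1. When the independence holds given an observed context, we prove that the exactly-one loss is strictly proper, with a stability bound free of $K$ and of the number of experts (Theorem 1). Its minimiser gives the Bayes verdict and the exact posterior. No expert has to beat chance, and one expert is enough.
2. In the same setting we determine what labels are worth for well-specified, query-conditioned finite classes. The upper and lower bounds match for each fixed $K$ (Theorem 2).
3. Under arbitrary hidden question effects, we prove that the loss still certifies accuracy and that minimising it competes with the best supervised cross-entropy (Theorem 3).
4. For $T$ hidden question types we find the exact identification threshold, $K\ge4T-1$ (Theorem 4).

## 2 Related work

**Restrictions on the experts.** Dawid and Skene (1979) and the spectral method of Zhang et al. (2014) assume conditional independence. Ai et al. (2026) and Rozza et al. (2026) develop this approach for language models, and FUSE (Lee et al., 2026) uses moment identities across verifiers. Ising models (Balasubramanian et al., 2026) and latent confounders (Zhao et al., 2026) admit dependence of a specified form. Under unrestricted dependence, Chen et al. (2026) obtain partial identification from external calibration. We take from Rozza et al. the idea that a third moment fixes the sign when $K\ge3$. Their moments range over three experts, and ours over three candidates.

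**Counting constraints.** The loss is not new. It is the exactly-one semantic loss of Xu et al. (2018), and a case of the count loss that Shukla et al. (2023) analyse when counts serve as weak labels. In our setting the count is the same for every question.

The closest work is Brahmbhatt et al. (2023). They learn noiseless halfspaces over Gaussian features from bags with a fixed label proportion, up to sign when that proportion is one half. They also show that matching most bag counts forces small instance error, which is a noiseless form of the observation in Section 1. We allow arbitrary overlapping score distributions and hidden differences between bags. To our knowledge, strict properness at a constant count and the bounds below are new.

**Consistency as a training signal.** Burns et al. (2023) train a probe to accept exactly one of a statement and its negation. Farquhar et al. (2023) show that arbitrary binary features optimise that objective. Our loss also fails to identify the truth at $K=2$. A second independent distractor removes the failure.

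**Statistical antecedents.** Three sequences are likewise needed to find an outlier when neither distribution is known (Li et al., 2014), although there each sequence is observed many times. Using a prospective likelihood on data with fixed class counts recalls Prentice and Pyke (1979), whose labels are observed. Sixth-power sample complexity from third moments occurs in multireference alignment (Perry et al., 2019). Our threshold $4T-1$ parallels the threshold $2T-1$ for groups of identically distributed observations (Vandermeulen and Scott, 2019).

## 3 Method

Section 3.1 states the model. Section 3.2 introduces the loss and identifies its minimiser. Section 3.3 shows what is lost when the scores are normalised into answer distributions.

### 3.1 A model of the candidates

A question has an observed context $W$, such as its subject or an embedding of the query, and $K\ge3$ candidates in random order. Write $m=K-1$, and let $z$ be the position of the right answer.

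The *testimony* $X_v$ is everything the experts report about candidate $v$. It could be the vector of log-likelihoods they assign to $v$, or their replies when asked whether $v$ is correct. All spaces are standard Borel and all functions are measurable.

**Assumption I (independent distractors).** There is a random element $H$, which determines $W$, such that $z$ is uniform and independent of $H$. Given $(H,z)$, the $X_v$ are independent, with $X_z\sim G_H$ and $X_v\sim F_H$ for $v\ne z$.

Take $H$ to be the question together with its right answer. Assumption I then holds by construction if the distractors are independent draws from a generator and each candidate is scored in a separate call. This is so for every pool of experts. The laws $F_H$ and $G_H$ are unknown and unrestricted.

**Assumption C (sufficient context).** Assumption I holds with $H=W$.

This is stronger, since the context must account for anything that moves the scores of several candidates together. It still allows any dependence among the experts on a given candidate. A lure that fools the whole pool is part of $F_W$. Variation in how well the pool recognises the right answer is part of $G_W$.

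A *scorer* is a function $\eta(w,x)\in[0,1]$. We write $\eta_v=\eta(W,X_v)$. Its verdict is a candidate that maximises $\eta_v$, and $\operatorname{err}(\eta)$ is the probability that the verdict differs from $z$. Its *regret* $R(\eta)$ is $\operatorname{err}(\eta)$ minus the least error of any rule based on $(W,X_1,\dots,X_K)$.

### 3.2 What the loss estimates

Accept each candidate independently with probability $\eta_v$. The probability of accepting exactly one, and the resulting loss, are

$$
U_\eta=\sum_{v=1}^K\eta_v\prod_{u\ne v}(1-\eta_u),\qquad L(\eta)=-\mathbb E\log U_\eta .
$$

Neither involves $z$. The supervised counterpart is the binary cross-entropy

$$
L_{\rm sup}(\eta)=-\mathbb E\log\Big[\eta_z\prod_{u\ne z}(1-\eta_u)\Big]\ \ge\ L(\eta).
$$

Under Assumption C, let $M_w=(G_w+mF_w)/K$ be the law of one candidate's testimony in context $w$. The minimiser of $L_{\rm sup}$ is

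$$
\eta^*(w,x)=\mathbb P(z=v\mid W=w,X_v=x)=\frac1K\frac{dG_w}{dM_w}(x).
$$

Put $Z(a)=Ka(1-a)^m$. Its maximum on $[0,1]$ is $Z^*=Z(1/K)\in(1/e,4/9]$.

**Proposition 1 (The law of the testimony).** *Under Assumption C, fix a context and drop it from the notation. The joint density of $\{z=v\}$ and $(X_1,\dots,X_K)$ with respect to $M^{\otimes K}$ is*

$$
\frac1{Z^*}\,\eta^*_v\prod_{u\ne v}(1-\eta^*_u). \tag{1}
$$

*Hence the unlabelled density is $U_{\eta^*}/Z^*$, and the verdict of $\eta^*$ is Bayes-optimal. Every scorer with mean $a=\int\eta\,dM$ satisfies*

$$
\int U_\eta\,dM^{\otimes K}=Z(a)\le Z^*. \tag{2}
$$

*Proof.* We have $dG/dM=K\eta^*$ and $dF/dM=K(1-\eta^*)/m$. Since $Z^*=(m/K)^m$, multiplying these gives (1). For $i\ne j$, the value of (1) at $v=j$ minus its value at $v=i$ is

$$
\frac1{Z^*}(\eta^*_j-\eta^*_i)\prod_{u\ne i,j}(1-\eta^*_u), \tag{3}
$$

so a largest $\eta_v^*$ has the largest posterior. Integrating $U_\eta$ term by term gives (2). ∎

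Thus $U_\eta/Z^*$ is a sub-probability density for every scorer, whatever the unknown $M$ is. Minimising $L$ is therefore maximum likelihood, with no need to model $M$. It remains to show that the density determines the scorer, and does so stably. Define

$$
S(w)=K\operatorname{Var}_{M_w}(\eta^*),\qquad B(w)=\min\Big\{1,\ K\!\int(\eta-\eta^*)^2\,dM_w\Big\}.
$$

The *signal* $S\in[0,1]$ measures how informative the testimony is. The quantity $B$ is the excess Brier score of $\eta$, summed over the candidates and capped at one.

**Theorem 1 (A proper loss without labels).** *There is a universal constant $c>0$ such that, under Assumption C and for every $K\ge3$, every scorer satisfies*

$$
L(\eta)-L(\eta^*)\ \ge\ c\,\mathbb E\big[B\max(B,S)^2\big]
\qquad\text{and}\qquad
L(\eta)-L(\eta^*)\ \ge\ c\,R(\eta)^6 .
$$

*In particular, $\eta^*$ is the unique minimiser of $L$, up to null sets.*

The proof is in Appendix A. The restriction $K\ge3$ is necessary, because $U_\eta=U_{1-\eta}$ when $K=2$.

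**Remark 1.** The unlabelled law gives $M_w$, and Theorem 1 gives $\eta^*$. Together they determine $F_w$ and $G_w$. Every population quantity that labels could measure is therefore identified, including each expert's accuracy, the correlations between errors, and the accuracy of any fusion rule. Normalising (1) over $v$ gives the exact posterior, which is calibrated.

**Remark 2.** Suppose each expert draws an independent Poisson number of answers from the one-coin model on $K$ options, with reliability $\pi_e\in(0,1)$. Let $X_{v,e}$ count its votes for $v$. These counts are independent across candidates given $z$, so Assumption C holds, and

$$
\operatorname{logit}\eta^*(X_v)=\text{constant}+\sum_e X_{v,e}\log\frac{\pi_e\,m}{1-\pi_e}.
$$

In this case the minimiser is the signed log-odds fusion of Rozza et al., applied to vote counts.

### 3.3 What answer distributions can and cannot do

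Suppose now that $X_v$ is a vector of real scores, but that we observe only the answer distributions

$$
p_e(v)=\frac{\exp X_{v,e}}{\sum_u\exp X_{u,e}},
$$

as in the choice model of Luce (1959). This amounts to observing the differences $X_u-X_v$.

A *comparator* uses $W$ and $X_u-X_v$ to declare that $u$ beats $v$, that $v$ beats $u$, or that they tie. The outcome must not depend on the order of the pair. An example is to let $u$ beat $v$ when $\sum_e\theta_e\log(p_e(u)/p_e(v))>1$. A question is *decided* if one candidate beats all the others and the others tie pairwise.

**Proposition 2 (Normalised scores).** *Let $K\ge3$.*

*(a) There are two models with one expert, both satisfying Assumption C, whose answer distributions have the same law. No rule based on them beats chance in both models, although each model admits such a rule with accuracy $2(1-2^{-K})/K$.*

*(b) Under Assumption I, every comparator satisfies*

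$$
\mathbb P(\text{undecided})\le\mathbb P(\text{not decided for }z)\le2\,\mathbb P(\text{undecided}).
$$

*Proof.* (a) Let $F$ have density $f(x)=e^{-|x|}/2$, and let $G_\pm$ have density $f\mp f'=(1\pm\operatorname{sign}x)f$. The unlabelled density of the scores is

$$
\prod_vf(x_v)\ \mp\ \frac1K\,\frac{d}{dt}\Big|_{t=0}\prod_vf(x_v+t).
$$

The law of the differences is obtained by integrating along the direction $(1,\dots,1)$, which removes the second term. Since $(G_++G_-)/2=F$, the accuracies of any rule in the two models average to $1/K$. Under $G_+$ the largest score is right with probability $\int_{1/2}^12y^m\,dy=2(1-2^{-K})/K$. Under $G_-$ the same holds for the smallest score.

(b) Condition on $(H,z,X_z)$. The distractors independently beat, tie with, or lose to $z$, with probabilities $\alpha,\beta,\gamma$. A right decision has probability at most $\gamma^m$. A wrong decision requires one distractor to beat $z$ and all the others to tie with $z$. For $m\ge2$,

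$$
\max_{y\in[0,1]}my(1-y)^{m-1}=(1-1/m)^{m-1}\le\tfrac12. \tag{4}
$$

So a wrong decision has probability at most $m\alpha\beta^{m-1}\le\frac12(\alpha+\beta)^m\le\frac12(1-\gamma^m)$. This is at most half the probability of not deciding for $z$, which gives the second inequality. The first is immediate. ∎

Normalisation can therefore destroy exact identification. A weaker guarantee survives: within any class of comparators, one that leaves the fewest questions undecided fails to decide for $z$ at most twice as often as the best.

## 4 Results

Section 4.1 compares label-free and supervised learning under Assumption C. Section 4.2 removes that assumption. In both, $\hat L$ is the average of $-\log U_\eta$ over $n$ independent unlabelled questions, and $\hat\eta$ minimises $\hat L$ over a class $\mathcal H$.

### 4.1 The comparison with supervision

Scorers may depend on the context in any way, so the next theorem covers query-conditioned reliabilities. Define

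$$
\psi(\varepsilon,s)=\min\Big\{\varepsilon^{1/6},\ \sqrt{\varepsilon/s}+\varepsilon/s^{5/2}\Big\},\qquad\psi(\varepsilon,0)=\varepsilon^{1/6}.
$$

**Theorem 2 (What labels are worth).** *Let $K\ge3$, let $1\le d\le n$ be integers, and put $\varepsilon=d/n$. For a class $\mathcal H$ of at most $2^d$ scorers, call a model admissible if it satisfies Assumption C, $\eta^*\in\mathcal H$, and $S(W)\ge s$ almost surely.*

*(a) In every admissible model, $\mathbb E R(\hat\eta)\le C\psi(\varepsilon,s)$, where $C$ is universal.*

*(b) If $0\le s\le1/(16K)$, there is a class for which every label-free learner has expected regret at least $c_K\psi(\varepsilon,s)$ in some admissible model. Here $c_K>0$ depends only on $K$, and the learner may output any rule.*

*(c) For the same range of $s$, the corresponding rate with $n$ labelled questions is $\sqrt\varepsilon$, up to constants depending on $K$.*

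The proof is in Appendix B, which also extends (a) to infinite classes through covering numbers.

The condition on $S$ has a direct meaning. If the Bayes accuracy in context $w$ is $1/K+\Delta$, then $S(w)\ge\Delta^2/15$, by (10) below applied to a constant scorer. So when the ensemble can beat chance by a fixed margin in every context, labels improve the minimax rate only by a constant. They improve its order when some contexts are close to chance.

### 4.2 Robustness to hidden question effects

An observed context will rarely explain everything that a question does to its candidates. The next result needs only Assumption I, and it does not require a well-specified class.

**Theorem 3 (A label-free certificate).** *Let Assumption I hold with $K\ge3$.*

*(a) Every scorer satisfies $\operatorname{err}(\eta)\le L(\eta)/\log2$. The constant is sharp for $K=3$.*

*(b) For any finite class $\mathcal H$, with probability at least $1-\delta$, all $\eta\in\mathcal H$ satisfy*

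$$
\operatorname{err}(\eta)\le2\hat L(\eta)+\frac{2\log(|\mathcal H|/\delta)}n .
$$

*Moreover,*

$$
\mathbb E\operatorname{err}(\hat\eta)\le2\min_{\eta\in\mathcal H}L_{\rm sup}(\eta)+\frac{2\log|\mathcal H|}n .
$$

*Proof.* Condition on $(H,z,X_z)$. Write $g=\eta_z$, and let $f$ be the conditional mean score of a distractor.

Suppose $g\le\frac12$. By independence, the conditional mean of $U_\eta$ is

$$
g(1-f)^m+(1-g)\,mf(1-f)^{m-1}.
$$

This is affine in $g$. At $g=0$ it is at most $\frac12$ by (4). At $g=\frac12$ it is half the sum of two binomial probabilities, so it is again at most $\frac12$. Hence the conditional mean of $U_\eta$ is at most $\frac12$. By Jensen's inequality, that of $-\log U_\eta$ is at least $\log2$.

Suppose $g>\frac12$. If the verdict is wrong, some distractor $u$ has $\eta_u\ge g$. The probability of accepting exactly one of $z$ and $u$ is then $\frac12-2(g-\frac12)(\eta_u-\frac12)\le\frac12$, and that of accepting neither is at most $\frac14$. Conditioning on how many other candidates are accepted shows that $U_\eta\le\frac12$ whenever the verdict is wrong.

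Since $U_\eta\le1$ always, averaging over the two cases gives

$$
L(\eta)\ge\operatorname{err}(\eta)\log2\qquad\text{and}\qquad\mathbb EU_\eta\le1-\operatorname{err}(\eta)/2. \tag{5}
$$

Equality holds when $K=3$, the right answer scores $0$, and both distractors score $\frac12$. This proves (a).

By (5), the variable $Y_\eta=\exp\{n(\operatorname{err}(\eta)/2-\hat L(\eta))\}$ has mean at most one. Markov's inequality and a union bound give the first claim of (b). Jensen's inequality gives $\mathbb E\max_\eta\log Y_\eta\le\log|\mathcal H|$. The second claim follows because $\mathbb E\hat L(\hat\eta)\le\min_{\mathcal H}L\le\min_{\mathcal H}L_{\rm sup}$. ∎

So if some scorer in the class separates right from wrong candidates with small cross-entropy, unlabelled questions suffice both to find an accurate scorer and to certify it.

**Remark 3.** Under Assumption I alone, the benchmark cannot be the Bayes error. Let $X_1,\dots,X_K$ be independent and uniform on $[0,1]$. In one model let $z$ mark the largest, and in another the smallest. Both satisfy Assumption I with $H=X_z$, and both have Bayes error zero. Their unlabelled laws coincide, so every label-free rule has error at least $\frac12$ in one of them.

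That example uses a continuum of hidden states. With finitely many, exact identification returns once there are enough candidates.

**Theorem 4 (Hidden question types).** *Consider the models that satisfy Assumption I with no observed context and with $H$ taking at most $T$ values.*

*(a) If $K\ge4T-1$, two such models with the same law of $(X_1,\dots,X_K)$ have the same law of $(z,X_1,\dots,X_K)$.*

*(b) If $K\le4T-2$, there are two such models with one binary expert and the same unlabelled law. In one, the expert accepts the right answer more often than a distractor on every type. In the other it does so less often on every type.*

*(c) If one of the two models has $T$ types of positive probability whose $2T$ laws $F_t,G_t$ are linearly independent, the conclusion of (a) holds for every $K\ge3$.*

The proof is in Appendix C. By (c), richer testimony can take the place of more candidates.

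## 5 Conclusion

Learning whom to trust without labels does not require independent jurors. With at least two independent distractors scored separately, the fact that each question has one right answer supplies the missing information. Given a sufficient context, it determines the supervised posterior. Without one, it still bounds the error of any scorer.

## 6 AI usage

This paper, including its proofs, was written by an AI system (Claude).

## Limitations

We report no experiments and do not claim that existing benchmarks satisfy our assumptions. Assumption I can fail when an examiner places exactly one distractor of a special kind in each question, or when an expert's score for one option depends on the others. It does not cover candidate sets read off the experts' own generations, as in the GSM8K experiments of Rozza et al.

Theorems 1 and 2 need the stronger Assumption C, and Theorem 2 also needs a well-specified class. Its lower bounds are not uniform in $K$. The certificate of Theorem 3(a) is vacuous when the loss exceeds one bit, and Theorem 4 gives no rate. The loss is not convex, and we prove nothing about the cost of finding its global minimiser.

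## Appendix A. Proof of Theorem 1

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Write $U=U_\eta$ and $U^*=U_{\eta^*}$. By Proposition 1, $U^*>0$ almost surely. Also $L(\eta^*)\le1/(eZ^*)<\infty$, because $-y\log y\le1/e$. Define

$$
J(w)=1-\mathbb E\big[\sqrt{U/U^*}\ \big|\ W=w\big].
$$

Since $-\log y\ge1-y$,

$$
L(\eta)-L(\eta^*)\ge2\,\mathbb EJ(W). \tag{6}
$$

Let $R_w$ be the regret conditional on $W=w$.

**Lemma 1.** *Under Assumption C with $K\ge3$, in every context $J\ge0$ and*

$$
B\max(B,S)^2\le CJ,\qquad R_w\le C\,\psi(J,S).
$$

Theorem 1 follows from (6) and the lemma, since Jensen's inequality gives $R(\eta)\le C\,\mathbb EJ^{1/6}\le C(\mathbb EJ)^{1/6}$.

*Proof of Lemma 1.* Fix the context. Norms are those of $L^2(M)$ or $L^2(M^{\otimes j})$. Put

$$
a=\int\eta\,dM,\qquad\lambda=Ka,\qquad D=\sqrt K(\eta-a),\qquad D^*=\sqrt K(\eta^*-1/K).
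$$

Let $r=\|D-D^*\|$ and $\mu=\max(\|D\|,\|D^*\|)$. Then

$$
S=\|D^*\|^2\le\mu^2,\qquad r\le2\mu,\qquad B\le r^2+(\lambda-1)^2 .
$$

*Step 1: the mean.* By Proposition 1,

$$
J=1-\frac1{Z^*}\int\sqrt{UU^*}\,dM^{\otimes K}
=\frac{Z^*-Z(a)+\|\sqrt U-\sqrt{U^*}\|^2}{2Z^*}\ \ge0 .
$$

Because $U,U^*\le1$ and $2Z^*\le1$, this gives $\|U-U^*\|^2\le4J$. Moreover

$$
\frac{Z(a)}{Z^*}=\lambda\Big(1+\frac{1-\lambda}m\Big)^m\le\lambda e^{1-\lambda},
$$

so $2J\ge1-\lambda e^{1-\lambda}\ge c\min\{1,(\lambda-1)^2\}$.

Since $B$, $S$ and $R_w$ are at most one, the lemma is trivial when $J$ exceeds any fixed positive constant. We may therefore assume that $J$ is small enough to give

$$
|\lambda-1|\le C\sqrt J\le\tfrac12. \tag{7}
$$

Then $a\le\frac12$ and $\|D\|^2\le Ka\le\frac32$.

*Step 2: second and third moments.* We use the orthogonal decomposition of Hoeffding (1948). The function $U$ is multilinear in the $\eta_v$. Expanding it at $(a,\dots,a)$ gives

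$$
U=\sum_{A\subseteq[K]}b_{|A|}(\lambda)\prod_{v\in A}(\eta_v-a),\qquad
b_j(\lambda)=(-1)^j(\lambda-j)\Big(1-\frac\lambda K\Big)^{K-j-1}. \tag{8}
$$

Indeed, the mixed derivative in $j$ distinct coordinates at that point is

$$
j(-1)^{j-1}(1-a)^{K-j}+(-1)^j(K-j)\,a\,(1-a)^{K-j-1}.
$$

The same expansion holds for $U^*$ with $\lambda=1$. Every factor has mean zero under $M$, so terms with different index sets are orthogonal, within and across the two expansions. Hence, for $j\in\{2,3\}$,

$$
4J\ \ge\ \|U-U^*\|^2\ \ge\ \binom KjK^{-j}\,\big\|b_j(\lambda)D^{\otimes j}-b_j(1)D^{*\otimes j}\big\|^2 .
$$

For these $j$ and all $K\ge3$, we have $\binom KjK^{-j}\ge1/27$ and $|b_j(1)|\ge1/e$. Also $|b_j'|\le12$ on $[\frac12,\frac32]$, where $1-\lambda/K\ge\frac12$. The triangle inequality and (7) now give

$$
\|D^{\otimes j}-D^{*\otimes j}\|\le C\sqrt J,\qquad j=2,3 .
$$

*Step 3: from tensors to functions.* Let $x=\|D\|$, $y=\|D^*\|$ and $p=\langle D,D^*\rangle$, so that $|p|\le xy$. Then

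$$
\|D^{\otimes j}-D^{*\otimes j}\|^2=(x^j-y^j)^2+2\big((xy)^j-p^j\big),\qquad r^2=(x-y)^2+2(xy-p).
$$

We claim that the first expression is at least $r^2\mu^{2j-2}/9$ for $j=3$, and also for $j=2$ when $p\ge0$. Its first term is at least $(x-y)^2\mu^{2j-2}$, and its second term is non-negative.

If $\min(x,y)<\mu/2$, then $r\le x+y\le3|x-y|$, and the claim follows. Otherwise $xy\ge\mu^2/2$, and the claim follows from

$$
(xy)^3-p^3\ge\tfrac34(xy)^2(xy-p)\qquad\text{and, for }p\ge0,\qquad(xy)^2-p^2\ge xy\,(xy-p).
$$

Combining the claim with Step 2,

$$
r^2\mu^4\le CJ\ \text{ always},\qquad r^2\mu^2\le CJ\ \text{ if }p\ge0. \tag{9}
$$

*Step 4: the Brier score.* If $r^2\ge B/2$, then $B\max(B,S)^2\le Cr^2\mu^4\le CJ$. Otherwise $B\le2(\lambda-1)^2\le CJ$, and the same bound follows because $B,S\le1$.

*Step 5: the regret.* Let $i$ and $j$ be the verdicts of $\eta$ and $\eta^*$, and put $\Delta_v=(D^*-D)(x_v)/\sqrt K$. Since $\eta_i\ge\eta_j$,

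$$
0\le\eta_j^*-\eta_i^*\le\Delta_j-\Delta_i\le\Big(2\sum_v\Delta_v^2\Big)^{1/2}.
$$

Integrating (3) against $M^{\otimes K}$ and applying the Cauchy–Schwarz inequality gives

$$
R_w\le\sqrt2\,e\,r. \tag{10}
$$

This step does not use (7), so (10) holds for every scorer.

By (9) and $r\le2\mu$, we have $r\le CJ^{1/6}$. Now let $S>0$. If $p\ge0$, then (9) gives $r\le C\sqrt{J/S}$. If $p<0$, then $r\ge\mu$, so $\mu^6\le CJ$ and

$$
r\le2\mu\le CJ/\mu^5\le CJ/S^{5/2}.
$$

Together with (10), these bounds prove $R_w\le C\psi(J,S)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 The upper bound

We use the standard Hellinger argument for maximum likelihood (see Zhang, 2006). Let $\bar J(\eta)=\mathbb EJ(W)$. For a fixed scorer, apply Markov's inequality to the product of $\sqrt{U/U^*}$ over the sample:

$$
\mathbb P\big(\hat L(\eta)\le\hat L(\eta^*)\big)\le(1-\bar J(\eta))^n\le e^{-n\bar J(\eta)}.
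$$

Since $\eta^*\in\mathcal H$, a union bound gives $\mathbb P(\bar J(\hat\eta)>t)\le2^de^{-nt}$. Integrating, $\mathbb E\bar J(\hat\eta)\le(d\log2+1)/n\le2\varepsilon$.

By Lemma 1, $R_w\le C\psi(J,s)$. The function $\psi(\cdot,s)$ is increasing and concave, and it vanishes at zero. Jensen's inequality therefore gives $\mathbb ER(\hat\eta)\le C\psi(2\varepsilon,s)\le2C\psi(\varepsilon,s)$. This proves (a).

The bound also holds for an infinite class of $(0,1)$-valued scorers whose logits have a uniform $1/(Kn)$-cover of size $2^d$. Each partial derivative of $\log U$ with respect to a logit lies in $[-1,1]$. So the cover element $\eta'$ nearest to $\hat\eta$ satisfies $\hat L(\eta')\le\hat L(\eta^*)+1/n$ and $\bar J(\hat\eta)\le\bar J(\eta')+1/(2n)$. The union bound over the cover then loses only a factor $e^{1/2}$.

### B.2 The lower bounds

Here the constants $c_K$ and $C_K$ depend only on $K$ and may change from line to line.

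**One context.** Let the testimony be $x=(x',x'')\in\{\pm1\}^2$, with $M$ uniform. For a mean-zero function $h$ with $|h|\le\frac12$, let $G$ and $F$ have densities $1+h$ and $1-h/m$. Then $\eta^*=(1+h)/K\le\frac12$ and $S=\|h\|^2/K$.

The unlabelled density is at least $2^{-K}$. By (8) and $b_1(1)=0$, it equals

$$
1+\sum_{|A|\ge2}\frac{b_{|A|}(1)}{Z^*K^{|A|}}\prod_{v\in A}h(x_v). \tag{11}
$$

We use two pairs of models, with $0<\kappa\le\tau\le\frac14$, and bound the Kullback–Leibler divergence by the $\chi^2$ divergence.

* *Sign pair:* $h_\pm=\pm\tau x'$. The terms of (11) with $|A|=2$ agree, so the densities differ by at most $C_K\tau^3$. The divergence is at most $C_K\tau^6$.
* *Shape pair:* $h_\pm=\tau x'\pm\kappa x''$. Every product in (11) has at least two factors, so the densities differ by at most $C_K\tau\kappa$. The divergence is at most $C_K\tau^2\kappa^2$.

For the sign pair, consider the configuration $x_1=(1,1)$, $x_2=\dots=x_K=(-1,1)$. Candidate 1 is the unique best choice under $h_+$ and the unique worst under $h_-$. By (3), the two regrets of any rule sum to at least $\Gamma=c_K\tau$.

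For the shape pair, use $x_1=(1,1)$ and $x_2=\dots=x_K=(1,-1)$. The two regrets then sum to at least $\Gamma=c_K\kappa$.

**Many contexts.** We follow Assouad's method (see Tsybakov, 2009). Choose one of the pairs and a number $q\in(0,1]$. Contexts $1,\dots,d$ each have probability $q/d$ and carry $h_+$ or $h_-$ according to a sign vector. One further context has probability $1-q$ and always carries $h_+$. Let $\mathcal H$ consist of the resulting $2^d$ posteriors. All these models are admissible if $\tau\ge\tau_0:=\sqrt{Ks}$, and $\tau_0\le\frac14$ by assumption.

Changing one sign changes the law of the sample by a divergence of $q/\varepsilon$ times that of the pair. Suppose this is at most $\frac12$. By Pinsker's inequality the total variation distance is then at most $\frac12$. The learner's two expected regrets in that context therefore sum to at least $\Gamma/2$. Averaging over sign vectors and summing over contexts, some model has expected regret at least $q\Gamma/4$.

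**Choice of parameters.** In each case below the divergence condition holds once $c_K$ is small enough.

If $\varepsilon\ge s^3$, use the sign pair with $\tau=\max(\tau_0,\varepsilon^{1/6}/4)$ and $q=c_K$. Here $\tau\le\frac14$ and $\tau\le\sqrt K\varepsilon^{1/6}$. The regret is at least $c_K\varepsilon^{1/6}$.

If $\varepsilon<s^3$, take $\tau=\tau_0$. The sign pair with $q=c_K\varepsilon/s^3$ gives regret at least $c_K\varepsilon/s^{5/2}$. The shape pair with $q=1$ and $\kappa=c_K\sqrt{\varepsilon/s}\le\tau_0$ gives regret at least $c_K\sqrt{\varepsilon/s}$. Choosing the class with the larger bound proves (b).

**With labels.** Minimising the empirical error over $\mathcal H$ gives expected regret at most $C\sqrt\varepsilon$, by Hoeffding's inequality and a union bound. For the lower bound, the labelled densities of the shape pair are bounded below by $c_K$ and differ by at most $C_K\kappa$. Their divergence is thus at most $C_K\kappa^2$. Taking $\tau=\frac14$, $q=1$ and $\kappa=c_K\sqrt\varepsilon$ proves (c). ∎

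## Appendix C. Proof of Theorem 4

Let type $t$ have probability $\omega_t$. For a bounded function $\varphi$, write $f_t=\int\varphi\,dF_t$ and $g_t=\int\varphi\,dG_t$. For $0\le j\le K$, the right answer is among the first $j$ candidates with probability $j/K$. Hence

$$
\mathbb E\prod_{v\le j}\varphi(X_v)=\sum_t\omega_t\Big[f_t^j+\frac jK(g_t-f_t)f_t^{j-1}\Big].
$$

By linearity, the unlabelled law determines

$$
\sum_t\omega_t\Big[P(f_t)+\frac{g_t-f_t}K\,P'(f_t)\Big] \tag{12}
$$

for every polynomial $P$ of degree at most $K$.

**Part (a).** Merging types that share a distractor law, and averaging their laws $G_t$, leaves the labelled law unchanged. So list the distinct distractor laws of the two models as $F_1,\dots,F_k$, where $k\le2T$. Each model assigns to $F_i$ a weight $\omega_i\ge0$ and a measure $\omega_iG_i$.

Choose $\varphi$ so that $f_1,\dots,f_k$ are distinct. This excludes only finitely many proper subspaces. By Hermite interpolation, the values $P(f_i)$ and $P'(f_i)$ can be prescribed freely with degree at most $2k-1\le K$. Thus (12) determines every $\omega_i$ and every $\omega_i\int\varphi\,dG_i$.

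The same argument applies to $\varphi+\delta\varphi_1$ for any bounded $\varphi_1$ and small $\delta$. Therefore the measures $\omega_iG_i$ agree in the two models. Given $z=1$, the testimony has law $\sum_i\omega_iG_i\otimes F_i^{\otimes m}$, and the other values of $z$ follow by symmetry. The labelled laws agree.

**Part (b).** Take $2T$ equally spaced points $f_i=\frac12+\delta i$, for $i=1,\dots,2T$ and small $\delta>0$. Put

$$
q_i=\prod_{j\ne i}(f_i-f_j),\qquad\sigma_i=\sum_{j\ne i}\frac1{f_i-f_j}.
$$

Then $\sigma_i<0$ for $i\le T$ and $\sigma_i>0$ for $i>T$, and $1/\sigma_i$ is proportional to $\delta$. If $\deg P\le4T-2$, the residues of $P(x)/\prod_j(x-f_j)^2$ sum to zero. That is,

$$
\sum_{i=1}^{2T}\frac{\sigma_i}{q_i^2}\Big[P(f_i)-\frac{P'(f_i)}{2\sigma_i}\Big]=0. \tag{13}
$$

Set $g_i=f_i-K/(2\sigma_i)$. For small $\delta$, all the $f_i$ and $g_i$ lie in $(0,1)$. Let type $i$ have $F_i=\operatorname{Bernoulli}(f_i)$, $G_i=\operatorname{Bernoulli}(g_i)$, and weight proportional to $|\sigma_i|/q_i^2$.

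The first model uses the types $i\le T$, and the second uses the types $i>T$. Their normalising constants agree, by (13) with $P=1$. So (13) shows that (12), with $\varphi(x)=x$, agrees in the two models for all degrees up to $K$. These moments determine an exchangeable law on $\{0,1\}^K$, so the unlabelled laws coincide. Finally, $g_i>f_i$ throughout the first model and $g_i<f_i$ throughout the second.

**Part (c).** Regard $f_t$ and $g_t$ as linear forms in $\varphi$. The unlabelled law determines the polynomial

$$
\Phi(\varphi)=\mathbb E\prod_{v=1}^K\varphi(X_v)=\sum_t\omega_tg_tf_t^m .
$$

Its directional derivatives of order $m$ are linear forms. For any model, they lie in the span of the forms $f_t,g_t$ of its types of positive probability. For the linearly independent model they fill that span, because

$$
\partial_{f_t}^m\Phi=m!\,\omega_tg_t,\qquad\partial_{g_t}\partial_{f_t}^{m-1}\Phi=m!\,\omega_tf_t .
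$$

The other model has at most $2T$ forms. It must therefore have $T$ types of positive probability, and its forms $\tilde f_t,\tilde g_t$ must be a basis of the same space.

In the coordinates $(g_t,f_t)_t$, the Hessian of $\Phi$ is block diagonal, and its determinant is a non-zero multiple of $\prod_tf_t^{2(m-1)}$. A linear change of coordinates multiplies this determinant by a non-zero constant. So it is also a non-zero multiple of $\prod_t\tilde f_t^{\,2(m-1)}$.

Since $m\ge2$, unique factorisation shows that $\tilde f_t$ is proportional to $f_t$ after relabelling. Both forms equal one at $\varphi=1$, so $\tilde F_t=F_t$. It follows that

$$
\sum_t(\omega_tg_t-\tilde\omega_t\tilde g_t)\,f_t^m=0 .
$$

Two different summands share no monomial, because such a monomial would have degree at least $2m>m+1$. Each summand therefore vanishes. Hence $\omega_tG_t=\tilde\omega_t\tilde G_t$ for every $t$, and the labelled laws agree. ∎
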